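# Universal Rates for Agnostic Interactive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can one learn by asking yes/no questions about data that no concept in the class explains? For binary classes and realizable distributions, Hanneke, Karbasi, Moran and Velegkas proved that the optimal universal rate is arbitrarily fast, exponential, or arbitrarily slow. We show that the same trichotomy holds for every finite label set, under arbitrary label noise and with any fraction of outliers. We then characterize the rates of all classes with countably many labels, including partial classes. Here the trichotomy fails: its middle case splits into a continuum of optimal rates, the fastest being $e^{-n}$ and the slowest $e^{-\sqrt n}$. For each regular rate in this range, we identify a tree whose absence is necessary and sufficient for learning at that rate.

## 1 Introduction

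An interactive learner receives unlabeled data and asks an expert $n$ binary questions. In the universal framework of [BHM⁺21], one fixes the distribution and studies how the error decays as $n$ grows. The main theorem of [HKMV22] determines this decay for binary concept classes, provided that the class contains concepts of arbitrarily small error.

Real pools of data contain mislabeled points, and also points to which no label applies. The learner cannot recognize either kind, and it has far too few queries to inspect the points one by one. This work determines the universal rates when nothing is assumed about the distribution.

### 1.1 The Learning Setting

Let $\mathcal X$ be a Polish space and let $\mathcal Y$ be a countable set of at least two labels. A *concept* is a map $h:\mathcal X\to\mathcal Y\cup\{\star\}$, where $\star$ means "undefined". It is *total* if it never takes the value $\star$. Every class $\mathbb H$ is nonempty and measurable in the usual sense: $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ with $\Theta$ Polish and $h$ Borel.

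The data are i.i.d. from an arbitrary distribution $P$ on $\mathcal X\times(\mathcal Y\cup\{\bot\})$, where $\bot$ marks an outlier. We write $\mu$ for its marginal on $\mathcal X$. For a classifier $f:\mathcal X\to\mathcal Y$, let
$$\mathrm{er}(f)=P(f(x)\ne y),\qquad \mathrm{exc}(f)=\mathrm{er}(f)-\inf_{h\in\mathbb H}\mathrm{er}(h).$$
An outlier counts as a mistake for every classifier and concept, and so does a prediction of $\star$. The case $P(y=\bot)=0$ is ordinary agnostic learning.

Given a budget $n$, the learner takes a finite unlabeled sample whose size it fixes in advance. It asks $n$ yes/no questions about the hidden labels and outputs a classifier $\hat h_n$. Learners are universally measurable and may be randomized. Our lower bounds also apply to learners that know $\mu$, see an infinite sample, and receive any $n$ bits whatsoever.

**Definition 1 (Rates).** A *rate* is a nonincreasing function $R:[0,\infty)\to(0,1]$ that tends to $0$.

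- $\mathbb H$ is *learnable at rate $R$* if there is a learner such that every $P$ has constants $C,c>0$ with $\mathbb E[\mathrm{exc}(\hat h_n)]\le CR(cn)$ for all $n$.
- $\mathbb H$ is *not learnable faster than $R$* if for every learner there are $P$ and $C,c>0$ with $\mathbb E[\mathrm{exc}(\hat h_n)]\ge CR(cn)$ for infinitely many $n$.

If both hold, $R$ is *optimal*. If the first holds for every $R$, then $\mathbb H$ admits *arbitrarily fast rates*. If the second holds for every $R$, then $\mathbb H$ *requires arbitrarily slow rates*.

### 1.2 Combinatorial Definitions

We write $\log$ for the base-2 logarithm and put $\ell(m)=\log(2m)$.

**Definition 2 (Cover Number).** A *pattern* of length $m$ is an element $u\in(\mathcal Y\cup\{\star\})^m$. A *word* $g\in\mathcal Y^m$ *extends* $u$ if $u_j\in\{\star,g_j\}$ for all $j$. For a set $F$ of patterns of length $m$, $\mathrm{cov}(F)$ is the least number of words needed to extend all members of $F$. A concept $h$ *agrees* with $(x,u)$, where $x\in\mathcal X^m$, if $h(x_j)=u_j$ whenever $u_j\ne\star$.

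**Definition 3 (Gauge).** A *gauge* is a function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)=t$ on $[0,1]$ and
$$\lambda\varphi(t)\le\varphi(\lambda t)\le\lambda^2\varphi(t)\qquad(\lambda\ge1,\ t\ge0).$$
Its rate is $R_\varphi(n)=2^{-\varphi^{-1}(n)}$.

We specify gauges by their values for $t\ge1$. Up to the constants in Definition 1, the gauge $t^\beta$ gives the rate $e^{-n^{1/\beta}}$ for $1\le\beta\le2$. For $a>0$, the gauge $t(1+\frac{\ln t}{a})^a$ gives $e^{-n/(\log n)^a}$.

**Definition 4 (Trees).** An *infinite tree* for $\mathbb H$ is a rooted tree whose nodes are labeled by pairs $(x,F)$. Here $x\in\mathcal X^m$ for some $m\ge1$, and $F$ is a finite nonempty set of patterns of length $m$. The node has one outgoing edge for each $u\in F$. For every finite path from the root, some $h\in\mathbb H$ must agree with all the pairs $(x,u)$ along it. The root has depth $1$. The tree is

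- a *Littlestone tree* if every $F$ has length $1$ and consists of two labels;
- a *wide tree* if every $F$ at depth $k$ either has length $1$ and consists of $2^k$ labels, or is a *$k$-cube* $\prod_{j=1}^k\{a_j,b_j\}$ with labels $a_j\ne b_j$;
- a *$\varphi$-tree* if every $F$ at depth $k$ satisfies $\log\mathrm{cov}(F)>k\,\varphi(\ell(m))$, where $m$ is its length.

For binary labels, wide trees are exactly the VCL trees of [BHM⁺21].

### 1.3 Main Results

Our first result removes the realizability assumption from the trichotomy.

**Theorem 1.** *Let $\mathcal Y$ be finite and let $\mathbb H$ be total. Exactly one of the following holds.*

1. *$\mathbb H$ has no infinite Littlestone tree, and it admits arbitrarily fast rates.*
2. *$\mathbb H$ has an infinite Littlestone tree but no infinite wide tree, and its optimal rate is $e^{-n}$.*
3. *$\mathbb H$ has an infinite wide tree, and it requires arbitrarily slow rates.*

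*The lower bounds hold even for realizable distributions.*

Restricting to two labels and realizable $P$ recovers the theorem of [HKMV22]. The next result treats every class.

**Theorem 2.** *Let $\mathcal Y$ be countable and let $\mathbb H$ be total or partial.*

1. *If $\mathbb H$ has no infinite Littlestone tree, it admits arbitrarily fast rates. Otherwise it is not learnable faster than $e^{-n}$.*
2. *If $\mathbb H$ has no infinite wide tree, it is learnable at rate $e^{-\sqrt n}$. Otherwise it requires arbitrarily slow rates.*
3. *For every gauge $\varphi$, $\mathbb H$ is learnable at rate $R_\varphi$ if and only if it has no infinite $\varphi$-tree.*

The rate $e^{-\sqrt n}$ cannot be improved in general, and uncountably many other optimal rates occur.

**Theorem 3.** *There are countable classes with each of the following properties.*

1. *The optimal rate is $e^{-\sqrt n}$.*
2. *The optimal rate is $R_\varphi$, for any prescribed gauge with $\varphi(t)/t\to\infty$ and $\varphi(t)=t^{1+o(1)}$. In particular, $e^{-n/(\log n)^a}$ is an optimal rate for every $a>0$.*
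3. *For any prescribed integer $s\ge1$, the class is learnable at rate $e^{-n^{s/(s+1)}}$ and is not learnable faster than $e^{-n^{1-1/(2s)}}$.*

*Each class can be taken to be partial and binary, or total with countably many labels.*

**Remark 1 (Real labels).** Theorems 2 and 3 also hold for ordinary agnostic learning with label space $\mathbb R\supseteq\mathcal Y$ and the 0–1 loss. For the upper bounds, treat labels outside $\mathcal Y$ as $\bot$. For the lower bounds, replace $\bot$ by a label drawn uniformly from $(0,1)$, which every classifier misses almost surely.

**Remark 2 (False answers).** Our learners only ask for the bits of one index. They can instead ask for its encoding in an error-correcting code. By the Gilbert–Varshamov bound, all our rates therefore survive adversarial corruption of any fixed fraction $\alpha<1/4$ of the answers.

### 1.4 Related Work

**Interactive Learning.** Arbitrary binary queries were related to metric entropy in [KMT93], and [BH12] gave uniform bounds for class-conditional queries under noise. The closest work is [HKMV22], to which the binary case of the lower bounds in Theorem 1 is due. We follow it in viewing the answers as a code and in spreading the marginal over a thinned tree. Realizable universal rates for label queries appear in [HKMV24].

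**Agnostic and Multiclass Learning.** Passive agnostic universal rates were determined in [HM26]. Like that work, we run the games of [BHM⁺21] on guessed labels. Building a list from unlabeled data and then selecting from it is the approach of [HKLM22]. Trees of cubes were used for multiclass learning in [KVK22].

**Disambiguation.** Cover numbers of partial classes were studied in [AHHM21], which linked them to the Alon–Saks–Seymour problem. Approximate versions on finite domains appear in [AHMW26]. Pabbaraju [Pab26] obtained the optimal Alon–Saks–Seymour bound, and the case $r=2$ of our Lemma 10 is in substance his result. We borrow his blocks, random priorities and cyclic alphabet. Our version has arbitrarily large girth, which is what produces the intermediate rates, and we analyze it by entropy instead of eigenvalues.

## 2 Preliminaries

**Selecting from a List.** All our queries are spent on the following step.

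**Lemma 1.** *Given $\varepsilon>0$ and a list of at most $2^n$ classifiers, $n$ queries suffice to select a member whose expected error is within $\varepsilon$ of the best in the list.*

*Proof.* Take $M=\lceil2(n+1)/\varepsilon^2\rceil$ fresh points. Ask for the bits of the index of the first member with the fewest mistakes on them. By Hoeffding's maximal inequality, the largest deviation between empirical and true error has expectation at most $\sqrt{\ln(2^{n+1})/(2M)}\le\varepsilon/2$. □

**Removing the Noise.** For the analysis, we replace $P$ by a distribution whose samples are consistent with $\mathbb H$. For $Q$ on $\mathcal X\times(\mathcal Y\cup\{\star\})$, put $L_Q(f)=Q(u\notin\{\star,f(x)\})$.

**Lemma 2.** *For every $P$ there is a distribution $Q$ with marginal $\mu$, called its surrogate, such that:*

1. *$\mathrm{exc}(f)\le L_Q(f)$ for every classifier $f$;*
2. *for every $m$, almost every $(x,u)\sim Q^m$ agrees with some concept in $\mathbb H$.*

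*If $\mathcal Y$ is finite and $\mathbb H$ is total, then $Q(u=\star)=0$.*

*Proof.* Choose $h_k\in\mathbb H$ with $\mathrm{er}(h_k)\to\inf_h\mathrm{er}(h)$. Pass to a diagonal subsequence along which, for every $y\in\mathcal Y$, the functions $\mathbb 1[h_k=y]$ converge weakly in $L^2(\mu)$ to some $q_y$. We may take the $q_y$ to be Borel and nonnegative, with $\sum_yq_y\le1$. For finite $\mathcal Y$ and total $\mathbb H$, the sum is $1$ almost everywhere. Let $Q$ assign to $x\sim\mu$ the label $y$ with probability $q_y(x)$, and $\star$ with the remaining probability.

Write $\eta_y(x)=P(y\mid x)$. Weak convergence, followed by dominated convergence in the sum over $y$, gives
$$1-\inf_h\mathrm{er}(h)=\int\sum_yq_y\eta_y\,d\mu.\tag{1}$$
Hence
$$\mathrm{exc}(f)=\int\Big(\sum_yq_y\eta_y-\eta_{f(x)}\Big)d\mu\le\int\sum_{y\ne f(x)}q_y\,d\mu=L_Q(f).$$

Now fix a pattern $u$, and let $B$ be the Borel set of $x\in\mathcal X^m$ such that no $h_k$ agrees with $(x,u)$. Tensor products of bounded weakly convergent sequences converge weakly, because product functions span a dense subspace of $L^2(\mu^m)$. Thus
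$$Q^m(B\times\{u\})\le\int_B\prod_{j:u_j\ne\star}q_{u_j}(x_j)\,d\mu^m=\lim_k\int_B\prod_{j:u_j\ne\star}\mathbb 1[h_k(x_j)=u_j]\,d\mu^m=0.$$
Summing over the countably many $u$ proves the second claim. □

**Gale–Stewart Games.** We use the following result.

**Theorem 4** ([BHM⁺21, Theorem B.1]). *Consider an infinite game in which, in each round, the first player moves in a Polish space and the second in a countable set. Suppose that the second player's winning set is coanalytic, and that each of her wins is decided after finitely many rounds. If the first player has no winning strategy, then the second has a universally measurable one.*

Fix one of the three kinds of trees, and let $\mathcal F_k$ be the countable collection of sets $F$ that it permits at depth $k$. A *seed* is a pattern $v$ of any finite length $|v|$. It serves as a guess for the surrogate labels of a short sample.

**Lemma 3.** *Suppose that $\mathbb H$ has no infinite tree of the chosen kind. To each seed $v$ and each $z\in\mathcal X^{|v|}$ one can assign an integer $1\le k\le|v|+1$ and, for every finite tuple $x$, a set $A_{v,z}(x)$ of allowed patterns. The assignment is universally measurable and has the following properties.*

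- (a) *The restriction of an allowed pattern to a nonempty subsequence of $x$ is allowed.*
- (b) *No member of $\mathcal F_k$ is a subset of $A_{v,z}(x)$.*
- (c) *For every surrogate $Q$ there are a seed $v$ and a set $\mathcal G$ with $\mu^{|v|}(\mathcal G)>0$ such that $Q^m(u\in A_{v,z}(x))=1$ for all $z\in\mathcal G$ and all $m$.*

*Proof.* Consider the game in which, in round $k$, the first player presents $(x,F)$ with $F\in\mathcal F_k$, and the second picks $u\in F$. The second player wins once no concept agrees with all the pairs $(x,u)$ so far. Agreement up to a given round is an analytic condition, so her winning set is coanalytic. A winning strategy for the first player would unfold into an infinite tree. By Theorem 4, she has a universally measurable winning strategy.

At a position whose next round is $k$, call $(x,u)$ *forbidden* if this strategy answers $(x,F)$ with $u$ for some $F\in\mathcal F_k$. Call $(x,u)$ *allowed* if none of its nonempty subsequences is forbidden. Properties (a) and (b) hold at every position.

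To associate a position with $(v,z)$, read the examples $(z_t,v_t)$ in order. After each one, check whether some subsequence of the examples read so far is forbidden. If so, play one round, using the first such subsequence and the first suitable $F$. The final position defines $k$ and $A_{v,z}$. Only countable choices and compositions are involved, so universal measurability is preserved.

For (c), run this process on an infinite i.i.d. sample from $Q$. By Lemma 2, almost surely the second player never wins. Her strategy is winning, so only finitely many rounds are played. Choose $t$ such that, with positive probability, no round is played after step $t$.

Suppose that at the position after step $t$, forbidden pairs have positive $Q^m$-probability for some $m$. Then almost surely one of the later disjoint blocks of $m$ examples is forbidden at that position, and another round is played. So with positive probability, forbidden pairs have probability zero for all $m$ at the position after step $t$. Splitting this event according to the countably many values $v$ of the first $t$ labels proves (c). □

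## 3 Arbitrarily Fast Rates

This section proves the first part of Theorem 2, starting with the algorithm. The algorithm of [HKMV22] groups together classifiers that agree on the unlabeled data. In our setting two perfect classifiers can disagree on the outliers, so we use a vote instead.

**Theorem 5.** *If $\mathbb H$ has no infinite Littlestone tree, it admits arbitrarily fast rates.*

*Proof.* Apply Lemma 3 to Littlestone trees. By (b), at most one label is allowed at each point $x$. Let $f_{v,z}(x)$ be that label, or a default label if there is none. For each $t$, fix a countable algebra generating the Borel sets of $\mathcal X^t$. Enumerate all pairs $(v,U)$ with $U$ in the algebra for $t=|v|$.

Fix a rate $R$ and put $M=\lceil1/R(n)\rceil$. For each of the first $2^n$ pairs $(v,U)$, draw $M$ independent tuples $z\sim\mu^{|v|}$. Form the plurality vote of the classifiers $f_{v,z}$ over the drawn tuples that lie in $U$, breaking ties in a fixed way. Apply Lemma 1 to these $2^n$ votes with $\varepsilon=R(n)$.

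Let $Q$ be the surrogate, and take $v,\mathcal G$ from (c). Then $L_Q(f_{v,z})=0$ for $z\in\mathcal G$. Write $\nu=\mu^{|v|}$, and choose $U$ in the algebra with $\nu(U\triangle\mathcal G)<\nu(\mathcal G)$. This gives
$$\delta:=\nu(U\cap\mathcal G)-\nu(U\setminus\mathcal G)>0.$$
For large $n$ the pair $(v,U)$ is used. By Hoeffding's inequality, with probability at least $1-e^{-\delta^2M/2}$ a strict majority of its voters come from $\mathcal G$. In that event its vote has $L_Q=0$. Therefore $\mathbb E[\mathrm{exc}(\hat h_n)]\le(1+2/\delta^2)R(n)$ for all large $n$. □

### 3.1 An infinite Littlestone tree limits the rate to exponential

We prepare two lemmas that serve all our lower bounds. Number the nodes of a tree $1,2,\dots$ in breadth-first order.

**Lemma 4 (Thinning).** *Given an infinite tree for $\mathbb H$ and integers $k_1,k_2,\dots$, there is an infinite tree for $\mathbb H$ whose $i$-th node is a node of the original tree of depth at least $k_i$.*

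*Proof.* Choose the nodes in breadth-first order, starting from any node of depth $k_1$. To attach node $i$ below an edge of a node already chosen, take a descendant through that edge whose original depth is at least $k_i$. Each finite path of the new tree is a subsequence of an original path. □

For a pattern $u$ and a word $g$ of length $m$, let $\rho(u,g)=\frac1m|\{j:u_j\notin\{\star,g_j\}\}|$. Call $F$ *$(n,\delta)$-hard* if some distribution on $F$ satisfies $\mathbb E_u\min_{g\in\mathcal L}\rho(u,g)\ge\delta$ for every list $\mathcal L$ of $2^n$ words.

**Lemma 5.** *Suppose that $\mathbb H$ has an infinite tree whose $i$-th node $(x^i,F_i)$ has an $(n_i,\delta_i)$-hard set $F_i$. Then for every learner there is a $P$ such that $\mathbb E[\mathrm{exc}(\hat h_{n_i})]\ge2^{-i}\delta_i$ for infinitely many $i$. The marginal of $P$ depends only on the tree. If $\mathcal Y$ is finite and $\mathbb H$ is total, $P$ can be taken realizable.*

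*Proof.* To draw from $\mu$, pick node $i$ with probability $2^{-i}$, pick a uniform coordinate $j$, and output $x^i_j$.

Once the unlabeled data and the internal randomness are fixed, the possible answer strings determine a list $\mathcal L_n$ of at most $2^n$ outputs. The law of this list depends on $P$ only through $\mu$. By hardness and averaging, each node has a pattern $u^i\in F_i$ with
$$\mathbb E\min_{f\in\mathcal L_{n_i}}\rho(u^i,f(x^i))\ge\delta_i.$$
Follow the edges $u^i$ from the root to obtain an infinite path.

Label the draw $(i,j)$ by $u^i_j$ if node $i$ is on the path and $u^i_j\ne\star$. Label it $\bot$ otherwise. Concepts that agree with longer and longer parts of the path show that $\inf_h\mathrm{er}(h)=P(y=\bot)$. Hence
$$\mathrm{exc}(f)=\sum_{i\text{ on the path}}2^{-i}\rho(u^i,f(x^i)),$$
which proves the bound for every $i$ on the path.

If $\mathcal Y$ is finite and $\mathbb H$ is total, a subsequence of these concepts converges pointwise on the countably many points of the tree. Label every point by the limit instead. The resulting distribution is realizable, and $\mathrm{er}(f)$ is at least the displayed sum. □

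**Theorem 6.** *If $\mathbb H$ has an infinite Littlestone tree, it is not learnable faster than $e^{-n}$.*

*Proof.* Cut the tree into consecutive layers of heights $1,2,3,\dots$. Regard each subtree of height $k$ in the $k$-th layer as a single node with $2^k-1$ coordinates. Each of its $2^k$ paths gives a pattern, with $\star$ off the path. No word extends two of these patterns, so the node is $(k-1,2^{-k-1})$-hard.

Thin the new tree so that its $i$-th node has $n_i:=k-1\ge i$. Lemma 5 gives expected excess at least $2^{-2n_i-2}$ for infinitely many $i$. □

## 4 Exponential and Subexponential Rates

We now complete the proofs of Theorems 1 and 2. We first turn bounds on the cover numbers of the allowed patterns into learning rates. We then prove the matching lower bounds.

### 4.1 From covers to classifiers

A cover labels only one finite sample, and the covers of different samples need not be related. To obtain a classifier on all of $\mathcal X$, we fix a short prefix of a random word from a cover. We label a new point by resampling the rest of the data until this prefix reappears. The conditioning is in the spirit of correlation rounding [RT12].

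**Lemma 6.** *Let $T\ge2$ and $N\ge1$ be integers, and put $m=T^2$. Let $A(\cdot)$ be a universally measurable assignment of allowed patterns that satisfies (a), with $\mathrm{cov}(A(x))\le N$ for all tuples of length at most $m$. There is a randomized procedure that builds a classifier $f$ from a bounded number of unlabeled points and has the following guarantee. If $Q^m(u\in A(x))=1$, then*
$$\Pr\left[L_Q(f)\le\frac{100\ln(2N)}T\right]\ge\frac1{4NT}.$$

*Proof.* For a point $x$, let $\Lambda(x)$ be the set of labels allowed at $x$, or a default singleton if there are none. Then $|\Lambda(x)|\le N$. By (a), for $x\in\mathcal X^m$ we can cover $A(x)$ by $N$ words from $\prod_j\Lambda(x_j)$, with repetitions permitted. Taking the first such cover in a fixed enumeration makes the choice universally measurable.

Define a *random word for $x$* as follows. Permute $x$ uniformly at random, pick a uniform word from the cover of the permuted tuple, and undo the permutation. If $(x,u)\sim Q^m$ and $g$ is a random word for $x$, then the pairs $(x_j,g_j)$ are exchangeable, and $g$ extends $u$ with probability at least $1/N$.

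Put $w_0=1/(4N^{T+1})$ and $M=\lceil2\ln T/w_0\rceil$.

> **CoverToClassifier**
>
> 1. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Draw $x\sim\mu^m$ and a random word $g$ for $x$. Keep only $\xi=(x_{\le t},g_{\le t})$.
> 2. Draw $M$ independent trials. Each consists of $m-t-1$ fresh points, a permutation of $[m]$, and an index in $[N]$.
> 3. To classify $x'$, use each trial to form a random word for the tuple $(x_{\le t},x',\text{fresh points})$. Output letter $t+1$ of the first such word that begins with $g_{\le t}$. If there is none, output a default label.

*Finding a good prefix.* Let $E_t$ be the event that $g_{\le t}$ extends $u_{\le t}$. Since $\Pr(E_T)\ge1/N$, some $t<T$ satisfies
$$\Pr(E_{t+1}^c\mid E_t)\le1-N^{-1/T}\le(\ln N)/T.$$
Fix this $t$. For $\xi=(x_{\le t},\gamma)$, define
$$w(\xi)=\Pr(g_{\le t}=\gamma\mid x_{\le t}),\qquad a(\xi)=\Pr(u_{t+1}\notin\{\star,g_{t+1}\}\mid\xi).$$

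Given $x_{\le t}$, the labels $u_{\le t}$ are independent of $(x_{>t},u_{>t},g)$. Thus $\mathbb E[a(\xi)\mid E_t]\le(\ln N)/T$. By Markov's inequality, $a(\xi)\le4(\ln N)/T$ with probability at least $3/(4N)$. Also, $g_{\le t}$ takes at most $N^T$ values given $x_{\le t}$, so $\Pr(w(\xi)<w_0)\le1/(4N)$. Hence, with probability at least $1/(2N)$,
$$a(\xi)\le4(\ln N)/T\quad\text{and}\quad w:=w(\xi)\ge w_0.$$
Fix such a $\xi$.

*Few test points make the prefix unlikely.* Let
$$s(x')=\Pr(g_{\le t}=\gamma\mid x_{\le t},\,x_{t+1}=x'),\qquad B=\{x':s(x')<w/2\}.$$
By exchangeability, given $\xi$ each $x_j$ with $j>t$ has density $s/w$ with respect to $\mu$. So the number $J$ of these points that lie in $B$ satisfies $\mathbb E[J\mid\xi]\le(m-t)\mu(B)/2$. Given only $x_{\le t}$, the variable $J$ is binomial. Jensen's inequality yields
$$w\,e^{-(m-t)\mu(B)/2}\le w\,\mathbb E[e^{-J}\mid\xi]\le\mathbb E[e^{-J}\mid x_{\le t}]\le e^{-(1-1/e)(m-t)\mu(B)}.$$
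Since $\frac12-\frac1e>\frac18$ and $m-t\ge T^2/2$, we obtain
$$\mu(B)\le\frac{16\ln(1/w_0)}{T^2}\le\frac{32\ln(2N)}T.$$

*Bounding the loss.* For $x'\notin B$, the probability that no trial matches is at most $e^{-Mw_0/2}\le1/T$. Given a match, the output has the law of $g_{t+1}$ conditioned on $\xi$ and $x_{t+1}=x'$. The quantity $a(\xi)$ is the $Q$-loss of this conditional law, weighted by $s/w$. This weight is at least $1/2$ outside $B$. Averaging over the trials gives
$$\mathbb E[L_Q(f)\mid\xi]\le\mu(B)+\frac1T+2a(\xi)\le\frac{42\ln(2N)}T.$$
By Markov's inequality, the desired bound holds with conditional probability at least $1/2$. Step 1 selects our value of $t$ with probability $1/T$, so the overall probability is at least $1/(4NT)$. □

### 4.2 The learning algorithm

The learner can afford $2^n$ runs of this procedure, and it needs only one of them to succeed.

**Lemma 7.** *Let $\varphi$ be a gauge, and let the sets $A_{v,z}(x)$ be universally measurable and satisfy (a). Suppose that each seed $v$ has a constant $C_v\ge1$ with*
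$$\mathrm{cov}(A_{v,z}(x))\le2^{C_v\varphi(\ell(m))}\qquad\text{for all }z,\ m\text{ and }x\in\mathcal X^m.$$
*Then one learner attains the rate $R_\varphi$ on every $P$ whose surrogate satisfies (c).*

*Proof.* Enumerate the seeds. Repeat the following $2^n$ times independently. Choose $v$ uniformly among the first $n$ seeds, choose $j$ uniformly in $[n]$, and draw $z\sim\mu^{|v|}$. Run Lemma 6 on $A_{v,z}$ with $T=2^j$ and $N=\lfloor2^{9C_v\varphi(j)}\rfloor$. This $N$ is valid because $\ell(T^2)\le3j$. Finally, apply Lemma 1 to the resulting list with $\varepsilon=2^{-n}$.

Take $v,\mathcal G$ from (c), and put $p=\mu^{|v|}(\mathcal G)$ and $j=\lfloor\varphi^{-1}(n/(36C_v))\rfloor$. For large $n$, both $v$ and $j$ are available, $N\le2^{n/4}$, and $T\le2^{n/36}$. With probability at least $p/(4n^2NT)$, a single run returns an $f$ with
$$L_Q(f)\le100(1+9C_vj^2)2^{-j}\le2^{-(j+1)/2}\le R_\varphi\big(n/(144C_v)\big).$$
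The second inequality holds for large $n$, and the third uses $\varphi(2t)\le4\varphi(t)$. For large $n$, the probability that all runs fail is at most $2^{-n}\le R_\varphi(n)$. Lemmas 1 and 2 finish the proof. □

We need two known counting bounds. Say that $F$ is *$k$-cube-free* if no restriction of $F$ to $k$ coordinates contains a $k$-cube.

- A $k$-cube-free set $F\subseteq[K]^m$ has at most $(mK^2)^k$ members [Nat89].
- A $k$-cube-free set $F\subseteq\{0,1,\star\}^m$ has $\log\mathrm{cov}(F)\le C_0k\,\ell(m)^2$, for an absolute constant $C_0$ [AHHM21].

**Theorem 7.**

1. *If $\mathbb H$ has no infinite $\varphi$-tree, it is learnable at rate $R_\varphi$.*
2. *If $\mathbb H$ has no infinite wide tree, it is learnable at rate $e^{-\sqrt n}$.*
3. *If $\mathbb H$ has no infinite wide tree, $\mathbb H$ is total and $\mathcal Y$ is finite, then it is learnable at rate $e^{-n}$.*

*Proof.* In each case we apply Lemma 3 and verify the hypothesis of Lemma 7. Constants may depend on $k$, since $k\le|v|+1$.

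(1) Any $2^k+1$ labels at one point form a member of $\mathcal F_k$. So at most $2^k$ labels are allowed at each point, and $A_{v,z}(x)$ is finite by (a). By (b), its cover number is at most $2^{k\varphi(\ell(m))}$.

(2) By (a) and (b), fewer than $K=2^k$ labels are allowed at each point, and $A_{v,z}(x)$ is $k$-cube-free. At each coordinate, rename the allowed labels as elements of $[K]$. For each pair $\{a,b\}\subseteq[K]$, replace all other labels by $\star$, and cover the resulting binary patterns by at most $2^{C_0k\ell(m)^2}$ words in $\{a,b\}^m$.

A choice of one word for each pair defines a tournament on $[K]$ at every coordinate. Output the label that beats all others, if there is one, and a default label otherwise. If the chosen words extend the binary versions of an allowed pattern $u$, the output extends $u$. Thus $\log\mathrm{cov}(A_{v,z}(x))\le C_0K^2k\,\ell(m)^2$, and Lemma 7 applies with the gauge $t^2$.

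(3) Keep only the allowed patterns that contain no $\star$. Property (a) persists, and so does (c), because $Q(u=\star)=0$. At most $(mK^2)^k\le2^{3k^2\ell(m)}$ patterns remain. Lemma 7 applies with the gauge $t$. □

### 4.3 An infinite $\varphi$-tree excludes the rate $R_\varphi$

To apply Lemma 5, we must pass from a large cover number to a hard distribution.

**Lemma 8.** *If $F$ is finite, has length $m$, and satisfies $\log\mathrm{cov}(F)>2n+4\ell(m)$, then $F$ is $(n,2^{-\ell(m)})$-hard.*

*Proof.* Put $c=\mathrm{cov}(F)$. At most $c$ labels occur at each coordinate, so $|F|\le(c+1)^m$. Suppose that for every nonempty $F'\subseteq F$, some $2^n$ words extend at least half of $F'$. Covering greedily gives
$$c\le2^n\big(m\log(c+1)+1\big)\le3m2^n\sqrt c.$$
Hence $\log c\le2n+2\log(3m)\le2n+4\ell(m)$, a contradiction.

So there is a nonempty $F'$ of which every list of $2^n$ words misses more than half. Each missed pattern has $\rho\ge1/m$ against every word of the list. The uniform distribution on $F'$ proves the claim. □

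**Theorem 8.** *If $\mathbb H$ has an infinite $\varphi$-tree, it is not learnable at rate $R_\varphi$.*

*Proof.* Thin the tree with $k_i=24i^3$. Let the $i$-th node have length $m_i$, and put $\ell_i=\ell(m_i)$ and $n_i=\lceil i\,\varphi(3i\ell_i)\rceil$. Then $n_i\le10i^3\varphi(\ell_i)$, so $2n_i+4\ell_i\le24i^3\varphi(\ell_i)$. By Lemmas 8 and 5, every learner has a distribution for which
$$\mathbb E[\mathrm{exc}(\hat h_{n_i})]\ge2^{-i-\ell_i}\ge2^{i-3i\ell_i}\ge2^iR_\varphi(n_i/i)$$
for infinitely many $i$. For any $C,c>0$, the right side eventually exceeds $CR_\varphi(cn_i)$. □

### 4.4 Beyond $e^{-\sqrt n}$, rates are arbitrarily slow

**Theorem 9.** *If $\mathbb H$ has an infinite wide tree, it requires arbitrarily slow rates.*

*Proof.* We claim that every node of depth $k\ge8(n+1)$ is $(n,1/8)$-hard under the uniform distribution. If the node consists of $2^k$ labels, a list of $2^n$ words misses at least half of them. If it is a cube, Hoeffding's inequality gives $\Pr_u(\rho(u,g)\le1/4)\le e^{-k/8}\le2^{-n-1}$ for each word $g$. A union bound over the list proves the claim.

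Given a rate $R$, choose increasing $n_i$ with $R(n_i)\le2^{-i}/8$. Thin the tree with $k_i=8(n_i+1)$ and apply Lemma 5. □

Theorems 5–9 prove Theorem 2. Together with the last sentence of Lemma 5, they also prove Theorem 1. Its cases are exclusive because every infinite wide tree can be pruned to an infinite Littlestone tree.

## 5 A Continuum of Rates

A distribution may concentrate on any part of the domain. To prove Theorem 3, we therefore need pattern sets with large cover numbers, together with control over the cover numbers of all their restrictions. We obtain this control from the girth of a digraph. All patterns in this section are binary.

### 5.1 Large girth controls every restriction

The *splitting digraph* of a pattern set $G$ has the coordinates as its vertices. For $e\ne e'$, it has an arc $e\to e'$ if the patterns of $G$ that are defined at $e$ take both values $0$ and $1$ at $e'$. We write $G|_D$ for the restriction of $G$ to a set $D$ of coordinates. The passage to a power of the digraph in the next proof follows an idea in [AHL⁺15].

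**Lemma 9.** *Suppose that the splitting digraph of $G$ has no directed cycle of length at most $r$. Let $D$ be a nonempty set of coordinates, and put $\ell=\ell(|D|)$.*

1. *If $|D|\le r$, then $\log\mathrm{cov}(G|_D)\le\ell$.*
2. *If $r=2s$, then $\log\mathrm{cov}(G|_D)\le2\ell^{1+1/s}$.*

*Proof.* Fix $u\in G$, and let $W\subseteq D$ be the set of coordinates at which it is defined. We may assume that $W$ is nonempty.

Suppose that some $k$-tuple from $W$ has no common out-neighbor in $W$. Then this tuple and the values of $u$ on it determine a word extending $u|_D$, as follows. At a coordinate $e'$ outside the tuple, take the first entry $e$ with no arc $e\to e'$. The patterns defined at $e$ use at most one label at $e'$, and we output that label. If no such entry or label exists, we output $0$. So if every $u$ has such a tuple, then $\mathrm{cov}(G|_D)\le(2|D|)^k=2^{k\ell}$.

If $|D|\le r$, the digraph on $W$ is acyclic and has a sink. Hence $k=1$ works, which proves the first claim.

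For the second claim, let $k=\lceil\ell^{1/s}\rceil$, and suppose that every $k$-tuple from $W$ has a common out-neighbor in $W$. Write $e\Rightarrow e'$ if there is a walk of length exactly $s$ from $e$ to $e'$. By induction on the length of the walk, every $k^s$-tuple from $W$ has a common $\Rightarrow$-successor in $W$.

There is no closed walk of length $2s$, so $\Rightarrow$ is asymmetric. Hence every nonempty $U\subseteq W$ has a member with fewer than $|U|/2$ successors in $U$. Start from $U=W$, and repeatedly replace $U$ by the set of successors in $U$ of such a member. This produces at most $\ell\le k^s$ vertices with no common successor in $W$, a contradiction. □

### 5.2 Large girth permits superpolynomial covers

**Lemma 10.** *For all integers $b\ge r\ge2$ there is a binary pattern set $G_{r,b}$, of some length $m$, whose splitting digraph has no directed cycle of length at most $r$, and which satisfies*
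$$\ell(m)\le406\,r\,b^{r-1},\qquad\log\mathrm{cov}(G_{r,b})\ge b^r/512.$$

*Proof.* Put $d=b^{r-1}$. Call the elements of $[b]\times[d]$ *cells*, and call $\{i\}\times[d]$ *block $i$*. A set $S$ of cells is *heavy* if it lies in one block and $|S|\ge d/16$.

*Step 1: small windows.* For each $r$-element set $I\subseteq[b]$, choose an independent uniform permutation $\pi_I$ of $[d]$. For a heavy set $S$ in block $i$, and for $I\ni i$, let
$$t_I(S)=\min\{\pi_I(p):(i,p)\in S\}.$$
The *window* $J(S)$ consists of block $i$ together with, for each $I\ni i$, all cells $(j,p)$ with $j\in I$ and $\pi_I(p)\le t_I(S)$.

We have $\Pr(t_I(S)>t)\le(15/16)^t$, and hence $\mathbb E(32/31)^{t_I(S)}\le2$. At most $d$ sets $I$ contain $i$, so
$$\Pr\Big(\sum_{I\ni i}t_I(S)>100d\Big)\le2^d(31/32)^{100d}\le8^{-d}.$$
There are at most $b2^d\le4^d$ heavy sets. We can therefore fix the permutations so that $|J(S)|\le d+100rd\le101rd$ for every heavy $S$.

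*Step 2: the patterns.* For vectors $w,w'\in\mathbb Z_4^{[b]\times[d]}$, let $S(w,w')$ be the set of cells at which they differ by $2$. Call the pair *critical* if this set $S$ is heavy. A critical pair defines a coordinate
$$e=\{w|_{J(S)},\,w'|_{J(S)}\}.$$
Equal unordered pairs give the same coordinate. Note that $e$ determines both $S_e=S$ and $J_e=J(S)$. Name its two members *side $0$* and *side $1$*.

Each vector $w$ gives a pattern, whose value at $e$ is $y$ if $w|_{J_e}$ is side $y$, and is $\star$ otherwise. Let $G_{r,b}$ be the set of these patterns. Its length satisfies $m\le4^d16^{101rd}$, so $\ell(m)\le406rd$.

*Step 3: no short cycles.* Suppose that $e\to e'$. Then there are two vectors, each restricting to a side of $e$, that restrict to the two different sides of $e'$. They differ by $2$ throughout $S_{e'}$, and within $J_e$ they can do so only on $S_e$. Hence
$$S_{e'}\cap J_e\subseteq S_e.\tag{2}$$

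Consider a directed cycle of length at most $r$. Choose an $r$-element set $I$ that contains the blocks of all the sets $S_e$ on the cycle. Along an arc $e\to e'$ of the cycle there are two cases.

- If $S_e$ and $S_{e'}$ lie in different blocks, (2) gives $S_{e'}\cap J_e=\emptyset$. Then $t_I(S_{e'})>t_I(S_e)$.
- If they lie in the same block, (2) gives $S_{e'}\subseteq S_e$. Then $t_I(S_{e'})\ge t_I(S_e)$.

Going around the cycle, we see that the first case never occurs and that all the sets $S_e$ are equal. So all the windows are equal. An arc $e\to e'$ then says that both sides of $e'$ are sides of $e$. This means $e=e'$, a contradiction.

*Step 4: the cover number.* The patterns of a critical pair conflict at the coordinate that the pair defines. So it suffices to show that every nonempty set $B$ of vectors without a critical pair satisfies
$$\Delta:=\ln(4^{bd}/|B|)\ge bd/512.$$

We measure entropy $\mathsf H$ and mutual information $\mathsf I$ in nats. Let $X$ be uniform on $B$. Independently, let $U_i$ be uniform on the $\{0,1\}$-vectors supported on block $i$, for each $i\in[b]$. Put $Z=X+\sum_iU_i$. By independence,
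$$\sum_i\mathsf I(U_i;Z)\le\mathsf I(U_1,\dots,U_b;Z)=\mathsf H(Z)-\mathsf H(X)\le\Delta.$$
Fix $i$ with $\mathsf I(U_i;Z)\le\Delta/b$. Let $U'$ be a fresh copy of $U_i$, and put
$$Z_0=Z-U_i,\qquad V=U_i+U',\qquad W=Z_0+V.$$
The following instance of data processing is the Kaimanovich–Vershik inequality [KV83]:
$$\mathsf H(W)-\mathsf H(Z)=\mathsf I(U';W)\le\mathsf I(U';Z_0+U')=\mathsf I(U_i;Z)=\mathsf H(Z)-\mathsf H(Z_0).$$
Consequently,
$$\mathsf I(V;W)=\mathsf H(W)-\mathsf H(Z_0)\le2\Delta/b.\tag{3}$$

Fix a value of $W$, and let $\mathcal V$ be the conditional support of $V$. Any $v,v'\in\mathcal V$ arise from two vectors of $B$ that differ by $v-v'$, up to sign, in block $i$, and by $0$ or $\pm1$ in every other cell. These vectors do not form a critical pair. So $v$ and $v'$ differ by $2$ in fewer than $d/16$ cells.

Two independent copies of $V$ differ by $2$ in a $\mathrm{Binomial}(d,1/8)$ number of cells. Hoeffding's inequality thus gives $\Pr(V\in\mathcal V)^2\le e^{-d/128}$. Every distribution supported on $\mathcal V$ has relative entropy at least $-\ln\Pr(V\in\mathcal V)\ge d/256$ with respect to the law of $V$. Averaging over $W$ gives $\mathsf I(V;W)\ge d/256$. Together with (3), this proves $\Delta\ge bd/512$. □

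### 5.3 Classes with prescribed rates

It remains to arrange the finite pattern sets in a tree.

**Lemma 11.** *Let $\varphi,\psi$ be gauges with $\psi(t)/t\to\infty$, and let $a,C>0$. Suppose that binary pattern sets $F_k$ have lengths $m_k\to\infty$ and satisfy*
$$\log\mathrm{cov}(F_k)\ge a\,\psi(\ell(m_k)),\qquad\log\mathrm{cov}(F_k|_D)\le C\varphi(\ell(|D|))\quad\text{for all }D\ne\emptyset.$$
*Then some countable class is learnable at rate $R_\varphi$ and is not learnable faster than $R_\psi$. It can be taken partial and binary, or total with countably many labels.*

*Proof.* Form a tree in which every node at depth $k$ carries $F_k$ on $m_k$ new points. Let $\mathcal X$ be the countable set of all these points. Each finite path from the root defines a concept, which follows the patterns on the edges of the path and is undefined elsewhere. Let $\mathbb H$ be the class of these concepts.

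For the lower bound, thin this tree so that the value $\ell_i$ of $\ell(m)$ at the $i$-th node satisfies $\ell_i\ge i$ and $a\psi(\ell_i)>8\ell_i+4$. Lemma 8 applies with $n_i=\lceil a\psi(\ell_i)/4\rceil$. By Lemma 5, the expected excess at budget $n_i$ is at least $2^{-2\ell_i}\ge R_\psi(16n_i/a)$ for infinitely many $i$.

For the upper bound, fix $x\in\mathcal X^m$. For each concept, consider the nodes that contain an entry of $x$ and from which its path takes an edge. If there are none, the concept is undefined on all of $x$. Group the other concepts by the last such node. There are at most $m$ groups, and concepts in one group coincide on the entries outside that node. Hence
$$\mathrm{cov}(\{h(x):h\in\mathbb H\})\le m2^{C\varphi(\ell(m))}\le2^{(C+1)\varphi(\ell(m))}.$$
So $\mathbb H$ has no infinite $\varphi$-tree, and Theorem 7 applies.

To obtain a total class, give each concept its own new label and use it in place of $\star$, as in [Pab24]. The tree used for the lower bound remains valid. Every node of a $\varphi$-tree has two conflicting patterns. An edge that uses a new label leaves only one consistent concept, so it cannot lead to such a node. An infinite $\varphi$-tree for the total class would therefore be one for $\mathbb H$, and none exists. □

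*Proof of Theorem 3.* For part 3, take $F_k=G_{2s,2s+k}$. The lengths tend to infinity because the cover numbers do. By Lemmas 9 and 10, Lemma 11 applies with $\varphi(t)=t^{1+1/s}$ and $\psi(t)=t^{2s/(2s-1)}$. Part 1 is the case $s=1$.

For part 2, fix $r\ge2$. As $b\to\infty$, we have $\varphi(406rb^{r-1})=b^{r-1+o(1)}$. So for large $b$, the set $G=G_{r,b}$ satisfies $\log\mathrm{cov}(G)>\varphi(\ell(m))$. Choose an inclusion-minimal nonempty set $D_r$ of coordinates with
$$\log\mathrm{cov}(G|_{D_r})>\varphi(\ell(|D_r|)).$$
The first part of Lemma 9 forces $|D_r|>r$.

By minimality, $\log\mathrm{cov}(G|_D)\le\varphi(\ell(|D|))$ for every nonempty proper subset $D$ of $D_r$. Adding one binary coordinate at most doubles the cover number, so $\log\mathrm{cov}(G|_{D_r})\le2\varphi(\ell(|D_r|))$. Apply Lemma 11 to the sets $G|_{D_r}$ for $r=2,3,\dots$, with $\psi=\varphi$, $a=1$ and $C=2$. □

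## 6 Conclusion

The interactive trichotomy survives arbitrary noise for total classes with finitely many labels. For general classes, cover numbers determine a continuum of rates between $e^{-n}$ and $e^{-\sqrt n}$.

We leave two questions unanswered. First, is every $R_\varphi$ an optimal rate? In particular, is $e^{-n^\alpha}$ optimal for some class for each $\alpha\in(1/2,1)$? Second, the lower bounds of Theorem 2 use outliers or diffuse label noise. They do not classify partial or infinite-label classes when all observed labels lie in $\mathcal Y$.
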